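# Learning from Self-Selected Feedback at the Contextual Bandit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users combine a platform's scores with private preferences, so the ratings they leave are biased by their own choices. We show that this bias does not change the worst-case rate of learning, up to logarithmic factors. For any class $\mathcal F$ of quality models over $K$ items, and even for adversarial preferences, there is a scoring rule with regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ against each user's best item. This is the minimax rate of contextual bandits, in which nothing about the user is hidden and the platform chooses the item. With a larger polynomial in $K$, the rate $\sqrt{T\log|\mathcal F|}$ remains attainable when every user reports on her own unknown nonlinear scale. This covers star ratings and one-bit implicit feedback.

## 1 Introduction

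A recommendation is rarely the last word. The platform posts scores, the user adds what she knows about herself, and the platform hears back only about the item she picks.

Consider a restaurant guide. A diner who visits a poorly scored restaurant has a reason to do so, and that reason ends up in her rating. The guide does not see the reason, or the restaurants she ruled out, or how she turns satisfaction into stars. It still has to extract from her rating the part that is useful to the next diner.

Schmit and Riquelme [21] gave a simple model of this interaction and showed that scores based on average ratings can suffer linear regret. Their positive result assumes that the private preference has already been removed from the feedback. Three difficulties remained. They had no way to use raw ratings when the distribution of preferences is unknown. Their simulations showed that the damage persists for personalized models such as matrix factorization. Finally, their proposed remedy, asking users a different question, does not apply to implicit feedback. This paper addresses all three.

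### 1.1 Main results

Theorem 1 gives regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ from raw ratings. The class $\mathcal F$ needs no linear, convex or other structure. The preferences need no distribution, and an adversary may choose them. The benchmark knows both the true model and every private preference. In the worst case over $\mathcal F$, the rate is optimal up to logarithms even when there are no preferences at all.

Theorem 2 drops the assumption that ratings measure value. Each user may report through a different unknown increasing function, with slopes between $1/\kappa$ and $1$. The regret is then $\tilde O(\mathrm{poly}(K,\kappa)\sqrt{T\log|\mathcal F|})$.

Both results are statistical. Like EXP4 [3], the algorithms keep a weight for every model, and we have not optimized the logarithmic factors, which are large.

### 1.2 Related work

Three lines of work meet here. The first is *selection bias*. Propensity weighting [22] requires a model of the probability that a rating is observed, which in our setting depends on hidden preferences. Work on learning from reviews [1, 13] treats a single product and a known distribution of tastes. Algorithms for the Roy model [19] handle linear regression from independent samples under distributional assumptions [7, 10]. We know of no earlier $\sqrt T$ regret bound in the model of [21] for general model classes or for unknown rating scales.

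The second is *contextual bandits*. When the learner picks the item, the minimax regret is $\sqrt{KT\log|\mathcal F|}$ up to a factor $\sqrt{\log K}$ [2, 3]. Krishnamurthy, Wu and Syrgkanis [14] allow a hidden adversarial term in a linear model. Their term is the same for all items and does not affect the choice. Ours differs across items and determines the choice.

The third is *algorithmic advice*. Bordt and von Luxburg [4] show that advising a privately informed human can cost regret $\Omega(\sqrt{T|\mathcal F|})$ with $|\mathcal F|$ advice policies, even with two actions. Theorem 1 shows that the dependence on $|\mathcal F|$ is exponentially better for the users of [21]. Corvelo Benz et al. [8] obtain square-root regret for binary assisted decisions, with full feedback and a learner who knows the human's confidence.

Our proofs borrow several tools. The reduction to one round follows work on the information ratio [15, 20] and on surrogate losses [5]. Our probes play a role similar to the optimism bonus of [23]. Lemma 2 rests on the Williams–Daly–Zachary envelope identity [17], and on the econometric idea of comparing outcomes at the margin between two options [12, 18]. We also use the random partitions of [6, 9], Lipschitz bumps as in [16], and a pointwise gradient in the sense of Hajłasz [11].

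### 1.3 Organization

Section 2 sets up the model. Sections 3 and 4 treat optimality and robustness to rating scales, and Section 5 applies the results to personalization. Section 6 concludes. All proofs are in the appendix.

## 2 Modeling self-selected feedback

There are $K\ge2$ items and $T\ge2$ users. The platform knows a class $\mathcal F$ of maps from contexts to $[0,1]^K$, with $|\mathcal F|\ge2$. The class contains the true quality model $f^*$.

At time $t$, an adversary who knows $f^*$ and the past selects a context $x_t$ and a user. The user consists of preferences $\theta_t\in[-1,1]^K$, a nonempty set $S_t\subseteq[K]$ of items she will consider, an order for breaking ties, and a rating scale $h_t$. Her value for item $i$ is
$$v_{it}=f^*_i(x_t)+\theta_{it}.$$
The platform sees only $x_t$ and posts scores $s_t\in\mathbb R^K$, possibly at random. The user selects
$$a_t=\arg\max_{i\in S_t}\;(s_{it}+\theta_{it}).$$
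The platform observes $a_t$ and a rating $Y_t\in[-3,3]$, whose mean given everything so far is $h_t(v_{a_tt})$. Other bounded ranges can be rescaled. As in [21], the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{i\in S_t}v_{it}-v_{a_tt}\Big).$$

We write $L=\log_2(KT)$, and $\lesssim$ hides absolute constants only. A *dyadic* number is an integer power of two.

### 2.1 Preferences and rating scales

The basic model of [21] has no context, independent preferences, $S_t=[K]$ and $h_t(v)=v$. We call ratings *cardinal* when $h_t(v)=v$. We call them *$\kappa$-regular*, for a known $\kappa\ge1$, when
$$(v-v')/\kappa\le h_t(v)-h_t(v')\le v-v'\qquad\text{for }-1\le v'\le v\le2 .$$
For example, $Y_t$ may record whether the user finished a film, with a logistic probability whose slope and offset are her own and lie in fixed ranges.

The platform cannot force a choice, because $S_t$ is hidden. It cannot use importance weighting either. The probability of the observed choice, and the choice that another model would have induced, both depend on $\theta_t$.

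### 2.2 From one round to many

Both algorithms keep a distribution $\pi_t$ on $\mathcal F$, initially uniform. In each round every model receives a *payoff* $X_t(f)$, and
$$\pi_{t+1}(f)\propto\pi_t(f)\,e^{\eta X_t(f)}.$$

Within a round we drop the time index. Let $\pi$ be the law of the prediction $q=f(x)$ under the current weights, and write $\mathbb E_q$ for the average over $\pi$. Let $w=f^*(x)$. A *design* assigns to each $\pi$ a random score vector and payoffs $X(q)$. The payoffs depend on the platform's randomness and on $(a,Y)$, and are affine in $Y$. The *advantage* of the truth is
$$\Gamma=\mathbb E\big[X(w)-\mathbb E_qX(q)\big],$$
evaluated with $Y$ replaced by $h(w_a+\theta_a)$.

**Lemma 1.** *Suppose that for every $\pi$, every $w$ in its support and every user, a design satisfies*
$$\mathbb E\big[\max_{i\in S}v_i-v_a\big]\le\Gamma+\beta .$$
*Suppose also that $\mathbb E\,\mathbb E_qX(q)^2\le V$ and $|X(q)|\le B$ for arbitrary ratings in $[-3,3]$. Then for $\eta\le1/B$,*
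$$\mathbb E[\mathrm{Reg}_T]\le\frac{\log|\mathcal F|}{\eta}+\eta VT+\beta T .$$
*If $f^*$ is only within $1/T$ of $\mathcal F$ in the supremum norm, the bound increases by at most $2/\eta+2$.*

## 3 Optimality

### 3.1 Formal result

**Theorem 1.** *With cardinal ratings, there is a scoring rule such that for every $f^*\in\mathcal F$ and every adversary,*
$$\mathbb E[\mathrm{Reg}_T]\lesssim L^{17}\sqrt{KT\log|\mathcal F|}.$$

When $\theta_t\equiv0$ and $S_t=[K]$, the user takes the top-scored item and the problem is a contextual bandit. For $K\le|\mathcal F|$ and $K\log|\mathcal F|\le T$, there are classes on which every learner then has regret $\Omega(\sqrt{KT\log|\mathcal F|/\log K})$ [2]. So Theorem 1 is minimax optimal up to logarithmic factors.

The algorithm perturbs the mean prediction using two kinds of experiment. A *probe* ignores the rating. It rewards models that disagree sharply with the consensus on items where the user turns out to be persuadable. If the consensus misleads the user, the true model collects this reward.

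Wrong models collect it too, and *contests* correct for that. A contest raises several groups of items at once and compares the ratings of users on the margin between two groups. Their preferences cancel. The true model breaks even, while the average model loses.

### 3.2 The design

Let $\tau$ be the smallest dyadic number at least $\sqrt{\log|\mathcal F|/(KT)}$. We may assume $\tau\le1/4$, since the regret is always at most $3T$. Put $\mu=\mathbb E_q\,q$ and $u=q-\mu$. Measure disagreement among the models by the metric
$$d(i,j)=\sqrt{\mathbb E_q(u_i-u_j)^2}+\tau\quad(i\ne j),\qquad d(i,i)=0 .$$
Distinct items are at distance between $\tau$ and $2$.

**Clusters.** Let $\lambda\lesssim L$ be the smallest dyadic number at least $8\sum_{k\le K}1/k$. To draw a *partition at scale $r$*, order the items at random and independently pick a radius uniformly from $[0,\lambda r]$. The center $c(i)$ is the first item within that radius of $i$. This gives $K$ clusters, indexed by their centers and possibly empty. Define
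$$\chi_c(i)=\min\big\{1,\;d(i,\{j:c(j)\ne c\})/r\big\},$$
where the distance to the empty set is infinite. The bump $\chi_c$ is $1/r$-Lipschitz and is supported on cluster $c$.

Every experiment has a scale $r$ and an amplitude $R$. It draws a partition at scale $r$ and independent of it some heights $b_c\in[-1,1]$. It then posts
$$s=\mu+\xi,\qquad \xi=R\sum_cb_c\chi_c .$$

**Probes.** Define the roughness of $q$ at item $j$ by
$$\omega_q(j)^2=\sum_{\text{dyadic }\rho\in[\tau,2]}\rho^{-2}\,\mathbb E\,(u_j-u_{c(j)})^2,$$
where each expectation is over a partition at scale $\rho$. Let $\ell\lesssim L$ be the number of dyadic numbers in $[\tau/(4\lambda),1]$.

There is a probe for each dyadic pair with $r\ge\tau/(4\lambda)$ and $4r\le R\le4$. Put $\varepsilon=(r/R)^2+\tau$. The heights are independent, equal to $+1$ and $-1$ with probability $\varepsilon/2$ each, and $0$ otherwise. Say that $q$ *flags* $c$ if $\omega_q(c)\ge R/(400\ell\lambda r)$. The payoff is
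$$X(q)=\mathbf 1\{q\text{ flags }c(a)\}\;\xi_a/\varepsilon .$$

**Contests.** There is a contest for each dyadic triple $(r,R,n)$ with
$$r\le R\le16,\qquad 2\le n\le K,\qquad \frac{r^2}{R}\ge n\tau,\qquad \alpha:=\frac{r^2K}{32R^2n}\le1 .$$
These conditions imply $r\ge\tau$. With probability $1-\alpha$, all heights and payoffs are zero. Otherwise, draw a uniformly random set $\mathcal C$ of $n$ clusters. Their heights are independent and uniform on $[0,1]$, and the other heights are zero. Put $\varphi(b)=b(1-b)$ and
$$J_{cc'}(q)=\frac{u_c-u_{c'}}{d(c,c')}\quad\text{if }d(c,c')\ge8\lambda r,\qquad J_{cc'}(q)=0\quad\text{otherwise}.$$
The payoff is
$$X(q)=\frac Rr\,(Y+s_a-q_a)\sum_{c,c'\in\mathcal C}J_{cc'}(q)\,\chi_c(a)\,\varphi(b_c)\,\varphi'(b_{c'}).$$

**Mixing.** The set $\mathcal E$ of all experiments has $O(L^3)$ members. The design runs one of them, chosen uniformly at random. It multiplies the payoff by $6|\mathcal E|$ for a probe and by $C_1L^{13}|\mathcal E|$ for a contest, where $C_1$ is a large constant.

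### 3.3 Remarks

The values $v_{it}$ can be arbitrarily complex. Only the part of them that users do not know has to lie in $\mathcal F$, and only that part enters the bound.

The clusters keep experiments cheap, because items whose relative quality is settled move together. The parameter $n$ is what gives the optimal dependence on $K$. A user torn between two items is informative when many clusters are raised at once. A user torn among many items is most informative when few are.

## 4 Robustness

### 4.1 Formal result

**Theorem 2.** *With $\kappa$-regular ratings, there is a scoring rule such that for every $f^*\in\mathcal F$ and every adversary,*
$$\mathbb E[\mathrm{Reg}_T]\lesssim\kappa^5K^8L^5\sqrt{T\log|\mathcal F|}.$$

The residual $Y+s_a-q_a$ is now meaningless, since ratings and scores have different units. What survives is the sign and rough size of a rating difference at the margin. This is useful only if the models disagree about the sign. The design therefore keeps its scores close to the range spanned by plausible models, and lets models at opposite ends of that range bet against each other.

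### 4.2 The design

We reuse some symbols with new meanings. Let $\gamma=1/(72\kappa)$, and let $\tau$ be the smallest dyadic number at least $\sqrt{\log|\mathcal F|/T}$. We may assume $\tau\le1/2$.

**Pruning.** For a nonempty set $A$ of predictions, put
$$U(i,j)=\max_{q\in A}(q_i-q_j),\qquad d(i,j)=U(i,j)+U(j,i).$$
The *cap* $H(i,j)$ is the set of $q\in A$ with $q_i-q_j\ge U(i,j)-\gamma d(i,j)$.

Let $A_\tau$ be the support of $\pi$. For $\varepsilon=2\tau,4\tau,\dots,1$, obtain $A_\varepsilon$ from $A_{\varepsilon/2}$ as follows. While some pair has $d(i,j)>\tau$ and $\pi(H(i,j))<\varepsilon$, delete that cap and recompute. A deletion never empties the set. Fix $\mu\in A_1$ and put $A_2=\emptyset$. At *level* $\varepsilon$, the quantities $U,d,H$ refer to $A_\varepsilon$, and
$$\rho(i,j)=U(i,j)-(\mu_i-\mu_j)+\gamma d(i,j).$$

Each level has a probe, and each level $\varepsilon\ge2\tau$ has a contest. Each of these is run with probability $\varepsilon/4$. With the remaining probability the platform posts $\mu$ and pays nothing. Both experiments draw $k\in[K]$ and $y\in[0,1)$ uniformly and set $s^0_l=\mu_l+y\rho(l,k)$.

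**Probe.** Draw a fair sign $\zeta$. Post $s^0$ if $\zeta=1$ and $\mu$ otherwise. Pay
$$X(q)=\frac{8K}{\varepsilon}\,\mathbf 1\{q\notin A_{2\varepsilon}\}\,\zeta\rho(a,k).$$

**Contest.** Draw $(i,j)\in[K]^2$ uniformly and put $\Delta=d(i,j)$. If $\Delta\le\tau$ or $s_i^0-s_j^0>U(i,j)-\Delta/2$, post $\mu$ and pay nothing. Otherwise let
$$\chi_1(l)=\Big(1-\frac{d(l,i)}{\gamma\Delta}\Big)_+,\qquad\chi_2(l)=\Big(1-\frac{d(l,j)}{\gamma\Delta}\Big)_+,\qquad R=\frac{(1-y)\gamma^2\Delta}2 .$$
Post $s^0+R(b_1\chi_1+b_2\chi_2)$, with $b_1,b_2$ independent and uniform on $[0,1]$. Define
$$Z_1=\chi_1(a)\varphi(b_1)\varphi'(b_2),\qquad Z_2=\chi_2(a)\varphi(b_2)\varphi'(b_1).\tag{1}$$
With $H=H(i,j)$ and $H'=H(j,i)$, pay
$$X(q)=\frac{\mathbf 1\{q\in H\}}{\pi(H)}\Big((Z_1-Z_2)Y-\frac{Z_1\Delta}{4\kappa}\Big)-\frac{\mathbf 1\{q\in H'\}}{\pi(H')}\Big((Z_1-Z_2)Y-\frac{Z_1\Delta}{8\kappa}\Big).$$

Finally, multiply probe payoffs by $C_2\kappa L$ and contest payoffs by $C_3\kappa^5K^8L^4$, for large constants $C_2$ and $C_3$.

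## 5 Personalization methods

The last sentence of Lemma 1 extends both theorems to infinite classes.

**Corollary.** *Theorems 1 and 2 hold with $|\mathcal F|$ replaced by the size (taken to be at least two) of a $1/T$-cover of $\mathcal F$ in the supremum norm.*

Rounding bounded parameters to a grid gives the following rates for cardinal ratings.

| Quality model | Regret |
|---|---|
| Constant qualities, as in [21] | $\tilde O(K\sqrt T)$ |
| Linear, with $k$ nonzero coefficients among $p$ | $\tilde O(\sqrt{KkT\log p})$ |
| Rank $k$, with $n$ users and a catalog of $m$ items | $\tilde O(\sqrt{Kk(n+m)T})$ |
| Any model that is $\Lambda$-Lipschitz in $p$ parameters | $\tilde O(\sqrt{KpT\log(2+\Lambda)})$ |

In the third row the context names the user and the $K$ catalog items on display. This is the matrix factorization setting in which the simulations of [21] show the strongest deterioration. The last row includes neural networks with bounded weights and inputs.

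## 6 Discussion

Hidden preferences corrupt ratings, but a platform that randomizes its scores can learn from them without modeling the preferences. With cardinal ratings it learns, in the worst case and up to logarithms, as fast as a platform that faces no selection.

### 6.1 Future work

We do not know whether Theorem 1 can be attained with a regression oracle in place of enumeration. The power of $K$ in Theorem 2 is unlikely to be optimal. We have also kept the assumption of [21] that users take scores at face value, and our experiments may post scores outside $[0,1]$. Finally, we treat the displayed items as given. Choosing them jointly with the scores is a separate problem.

### 6.2 The bigger picture

When a person makes the final decision, an algorithm needs to learn only what that person is missing. The results here show that it can do so without finding out what the person knows.

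## Appendix

### A.1 Preliminaries

**Proof of Lemma 1.** Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$0\ge\log\pi_{T+1}(f^*)\ge-\log|\mathcal F|+\eta\sum_t\big(X_t(f^*)-\mathbb E_{\pi_t}X_t\big)-\eta^2\sum_t\mathbb E_{\pi_t}X_t^2 .$$
Take expectations and apply the hypotheses conditionally in each round.

For the last claim, apply the same argument to a member of $\mathcal F$ within $1/T$ of $f^*$. The mean rating changes by at most $1/T$, and its coefficient in any payoff is at most $B$ in absolute value. So in each round $\Gamma$ changes by at most $2B/T$, and the regret by at most $2/T$. ∎

From now on we fix $\pi$, $w$ and the user. Let $o$ be her choice under the scores $\mu$, and put $z=w-\mu$. Her *gap* for item $i$ is
$$g_i=(\mu_o+\theta_o)-(\mu_i+\theta_i)\in[0,3]\quad(i\in S),\qquad g_i=\infty\quad(i\notin S).$$
Under the scores $\mu+\xi$ she maximizes $\xi_i-g_i$. Therefore
$$g_a\le D:=\xi_a-\xi_o,\qquad v_i-v_o=z_i-z_o-g_i\quad(i\in S).\tag{2}$$

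Both kinds of contest rely on the next lemma.

**Lemma 2.** *Let $\chi_1,\chi_2:[K]\to[0,1]$ have disjoint supports. Post $s=s^0+R(b_1\chi_1+b_2\chi_2)$, with $b_1,b_2$ independent and uniform on $[0,1]$. Define $Z_1,Z_2$ by (1), and put $G=s_a+\theta_a$.*

1. *For $k=1,2$ and every item $i$, $\;m_k(i):=\mathbb E[Z_k\mathbf 1\{a=i\}]\ge0$.*
2. *$\mathbb EZ_1=\mathbb EZ_2=:p$, and $\mathbb E[Z_1G]=\mathbb E[Z_2G]$.*
3. *Suppose that, among items of $S$, the base utility $s^0+\theta$ is at most $G_0$ on the two supports and at most $G_0+R/4$ elsewhere. Suppose that for $k=1,2$, some $i_k\in S$ has $\chi_k(i_k)=1$ and base utility at least $G_0-R/4$. Then $p\ge10^{-3}$.*

When $p>0$, each $m_k/p$ is thus a probability distribution on the support of $\chi_k$. When $p=0$, both $m_k$ vanish.

*Proof.* For a nonincreasing function $F$,
$$\int_0^1F\varphi'=\int_0^{1/2}\big(F(b)-F(1-b)\big)(1-2b)\,db\ge0.\tag{3}$$
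If $\chi_1(i)>0$, raising $b_2$ leaves the utility of $i$ unchanged and lowers no other utility. So $\mathbf 1\{a=i\}$ is nonincreasing in $b_2$. Part 1 follows from (3) and symmetry.

The function $G$ is piecewise linear in $(b_1,b_2)$, with $\partial_kG=R\chi_k(a)$ almost everywhere. Since $\varphi(0)=\varphi(1)=0$, every Lipschitz function $F$ on the square satisfies
$$\iint\partial_1F\,\varphi(b_1)\varphi'(b_2)=-\iint F\,\varphi'(b_1)\varphi'(b_2)=\iint\partial_2F\,\varphi(b_2)\varphi'(b_1).$$
Taking $F=G$ and $F=G^2/2$ gives part 2.

For part 3, normalize so that $G_0=0$ and $R=1$, and let $b_1\in(1/2,5/8]$. If $b_2<1/8$, then $i_1$ beats every item outside the support of $\chi_1$. Hence $b_1\chi_1(a)\ge b_1-1/4$, so $\chi_1(a)\ge1/2$. If $b_2>7/8$, then $i_2$ beats every item in that support, so $\chi_1(a)=0$. Other values of $b_1$ contribute nonnegatively. By (3), $p\ge\frac18\cdot\frac{15}{64}\cdot\frac12\cdot\frac7{64}>10^{-3}$. ∎

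### A.2 Proof of Theorem 1

Call item $i$ *padded* in a partition at scale $r$ if every item within distance $r$ of $i$ has the same center as $i$. In that case $\chi_{c(i)}(i)=1$. The following lemma is standard [6, 9].

**Lemma 3.** *Always $d(i,c(i))\le\lambda r$, and each item is padded with probability at least $3/4$.*

*Proof.* Let $\varrho$ be the radius, and let $j$ be the first item within $\varrho+r$ of $i$. If $d(i,j)\le\varrho-r$, then $i$ is padded. For the $k$-th nearest item to $i$ to be this $j$ and violate the inequality, $\varrho$ must lie in a given interval of length $2r$, and the item must precede the $k-1$ nearer ones. This has probability at most $2/(\lambda k)$. Sum over $k$. ∎

The analysis uses two numbers that the platform never sees. The first measures the error of the consensus on items that matter to this user:
$$M=\max\big\{|z_i-z_o|:\;g_i\le|z_i-z_o|\big\}\in[0,2].$$
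By (2), $\max_{i\in S}v_i-v_o\le M$ and $v_o-v_a\le g_a+\max\{g_a,M\}$. Hence
$$\max_{i\in S}v_i-v_a\le2M+2D.\tag{4}$$

The second measures how much the models disagree about those items. Let $N(R,r)$ be the largest number of items with gaps at most $R$ and pairwise distances at least $r$. Define
$$\Psi(R,r)=\min\Big\{R,\;\frac{r^2}R\big(N(R,r)-1\big)\Big\},\qquad\Phi=\max_{\text{dyadic }R\le4,\ \text{dyadic }r}\Psi(R,r).$$
We have $\Psi\le\min\{R,r\sqrt K\}$, and $\Psi=0$ for $r>2$. So only finitely many of these pairs exceed any positive threshold, and the maximum exists. Since finite gaps are at most $3$, we also have $N(R,r)=N(4,r)$ for $R\ge4$.

We show that experiments cost about $\Phi$, that probes earn $M$ at a price of about $\Phi$, and that contests earn $\Phi$. In Lemmas 4 to 6, expectations and advantages are conditional on the experiment being run, and payoffs are taken before rescaling.

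**Lemma 4.** *In every experiment, and for every partition, $\mathbb ED\lesssim L\Phi+K\tau$.*

*Proof.* Each height is nonzero with probability at most $(r/R)^2+\tau$. The vector $\xi$ is $2R/r$-Lipschitz, and $D\le32$. Fix a dyadic $\delta\in[\tau,32]$, and put $r'=\delta r/(4R)$ and $N=N(\delta,r')$.

Suppose that $D\in(\delta/2,\delta]$. Then $g_a\le\delta$ and $d(a,o)>r'$, so $N\ge2$. Moreover, either the cluster of $o$ has nonzero height, or $\xi_a>\delta/2$. In the second case the cluster of $a$ has nonzero height and $\chi_{c(a)}(a)\ge r'/r$.

An item whose bump value is at least $r'/r$ lies at distance at least $r'$ from all other clusters. So at most $N$ clusters contain such an item with gap at most $\delta$. A union bound over at most $N+1\le3(N-1)$ clusters, together with $(r/R)^2=16r'^2/\delta^2$, gives
$$\delta\,\mathbb P\big(D\in(\delta/2,\delta]\big)\le48\,\Psi(\delta,r')+2K\tau\delta .$$
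Finally, $\Psi(\delta,r')\le8\Phi$ for $\delta\le32$. Sum over $\delta$, and note that smaller values of $D$ contribute at most $\tau$. ∎

**Lemma 5.** *The advantages of the probes sum to at least $\frac38M-O(L^{10}\Phi+L^9K\tau)$. Each probe has $\mathbb E\,\mathbb E_qX^2\lesssim L^7K$ and $|X|\le4/\tau$.*

*Proof.* **Roughness.** Given $j\ne k$, choose a dyadic $\rho\in[d(j,k),2d(j,k))$. At scale $\rho$ the two items share a center with probability at least $3/4$. Hence
$$\tfrac34(u_j-u_k)^2\le2\rho^2\big(\omega_q(j)^2+\omega_q(k)^2\big),$$
and so, for every $q$,
$$|u_j-u_k|\le4\,d(j,k)\big(\omega_q(j)+\omega_q(k)\big).\tag{5}$$
By Lemma 3, $\mathbb E_q\,\omega_q(j)^2\lesssim L\lambda^2$. Markov's inequality then shows that in every probe,
$$\pi(q\text{ flags }c)\lesssim L^7\varepsilon\quad\text{for all }c.\tag{6}$$
Since $\mathbb E\xi_a^2\le16K\varepsilon$, the second moment bound follows. The bound on $|X|$ holds because $\varepsilon\ge\tau$.

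**The average payoff.** Fix a probe and its partition, and put $I_c=\mathbb E[Rb_c\chi_c(a)]$. With the other heights fixed, $G(b_c)=\max_i(\xi_i-g_i)$ is convex in $b_c$, with subgradient $R\chi_c(a)$. Therefore
$$I_c\ge\frac\varepsilon2\,\mathbb E\big[G(1)+G(-1)-2G(0)\big]\ge0.\tag{7}$$
We have $\mathbb EX(q)=\varepsilon^{-1}\sum_{c\text{ flagged by }q}I_c\ge0$. Also $\sum_cI_c=\mathbb E\xi_a=\mathbb ED$, because $\mathbb E\xi_o=0$. By (6) and Lemma 4, the sum of $\mathbb E\,\mathbb E_qX(q)$ over the $O(L^2)$ probes is $O(L^{10}\Phi+L^9K\tau)$.

**The payoff of the truth.** Assume $M>0$, and let $i$ attain $M$. If $d(i,o)\ge M$, take a dyadic $R\in[M,2M)$. Then $N(R,R/2)\ge2$, so $\Phi\ge M/4$ and the claim already holds.

Otherwise, take a dyadic $R\in[2M,4M)$. Consider the scales $r_k=2^k\tau/(4\lambda)$ for $k=0,\dots,\bar k$, where $\bar k\ge0$ is the last index with $2\lambda r_k<d(i,o)$. Each pair $(r_k,R)$ is a probe.

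We claim that for some $k$ and some endpoint $e\in\{i,o\}$, the vector $w$ flags, in probe $(r_k,R)$, every item within $\lambda r_k$ of $e$. Suppose not, and pick an unflagged item $c_{k,e}$ within $\lambda r_k$ of $e$ for each $k$ and $e$. Then $c_{0,e}=e$, because $\lambda r_0<\tau$. The chain
$$i=c_{0,i},\ \dots,\ c_{\bar k,i},\ c_{\bar k,o},\ \dots,\ c_{0,o}=o$$
has at most $2\ell$ links. A link whose smaller scale is $r$ has length at most $6\lambda r$, and both of its ends have $\omega_w<R/(400\ell\lambda r)$. Summing (5) along the chain gives $M\le96R/400<M$, a contradiction.

Run the probe given by the claim, and let $e'$ be the other endpoint. The center $c=c(e)$ is always flagged. Also $c(e')\ne c$, because $2\lambda r_k<d(i,o)$. If $e$ is padded, then
$$G(1)\ge R-g_e,\qquad\mathbb EG(-1)\ge\mathbb E\xi_{e'}-g_{e'}=-g_{e'},\qquad\mathbb EG(0)\le\mathbb EG(b_c)\le\mathbb ED .$$
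The last bound uses Jensen's inequality and $G(b_c)\le\xi_a$. Since $g_e+g_{e'}=g_i\le M$, inequality (7) gives $I_c/\varepsilon\ge M/2-\mathbb ED$. By Lemmas 3 and 4, this probe has $\mathbb EX(w)\ge\frac38M-O(L\Phi+K\tau)$. All other probes have $\mathbb EX(w)\ge0$. ∎

**Lemma 6.** *Every contest has nonnegative advantage, $\mathbb E\,\mathbb E_qX^2\lesssim LK$ and $|X|\lesssim1/\tau$. If $\Phi\ge2048\lambda^2K\tau$, some contest has advantage $\gtrsim\Phi/\lambda^3$.*

*Proof.* **Size of the payoffs.** We have $|Y+s_a-q_a|\le20$ and $|J_{cc'}|\le1/r$, and only $c=c(a)$ contributes to the sum. So $|X|\lesssim nR/r^2\le1/\tau$.

Given the partition and $\mathcal C$, let $\nu_c$ be the $L^2(\pi)$ norm of $\sum_{c'\in\mathcal C}J_{cc'}\varphi'(b_{c'})$. The variables $\varphi'(b_{c'})$ are independent, centered and bounded by $1$, and $\mathbb E_qJ_{cc'}^2\le1$. Thus $\mathbb E\nu_c^2\le n$, and changing one height moves $\nu_c$ by at most $2$. The bounded differences inequality and a union bound give $\mathbb E\max_c\nu_c^2\lesssim nL$. Hence
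$$\mathbb E\,\mathbb E_qX^2\lesssim\alpha(R/r)^2nL\lesssim LK .$$

**One pair of clusters.** Fix the partition, the set $\mathcal C$, a pair $\{c,c'\}\subseteq\mathcal C$ with $d(c,c')\ge8\lambda r$, and all the other heights. Apply Lemma 2 to $\chi_c$ and $\chi_{c'}$. The residual $Y+s_a-q_a$ has conditional mean $G+(w-q)_a$. Since $J_{c'c}=-J_{cc'}$, the terms in $G$ cancel by part 2. So the pair contributes
$$\frac Rr\,p\,J_{cc'}(q)\;\mathbb E_{i\sim m_1/p,\ j\sim m_2/p}\big[(w-q)_i-(w-q)_j\big]$$
to $\mathbb EX(q)$. This vanishes at $q=w$.

Now average over $q$, using $\mathbb E_qJ_{cc'}=0$. Put $\sigma=d(c,c')-\tau\ge\frac78d(c,c')$. The items $i$ and $j$ lie within $\lambda r$ of $c$ and $c'$ respectively. By Cauchy–Schwarz,
$$\mathbb E_q\big[J_{cc'}(q)(u_i-u_j)\big]\ge\frac{\sigma(\sigma-2\lambda r)}{d(c,c')}\ge4\lambda r .$$
So the pair contributes at least $4\lambda Rp\ge0$ to the advantage.

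**Choosing the contest.** Among the pairs attaining $\Phi$, take $(R_*,r_*)$ with the smallest $r_*$. Put $N_*=N(R_*,r_*)\ge2$. We have $r_*\le R_*$, since otherwise $(R_*,R_*)$ would also attain $\Phi$. Hence $r_*^2/R_*\le\Phi\le N_*r_*^2/R_*$. Set
$$R=4R_*,\qquad r=\frac{r_*}{16\lambda},\qquad m=\frac{R\Phi}{r^2},\qquad\text{so that}\quad1\le m\le1024\lambda^2N_* .$$

Call a cluster a *rival* if it contains an item with gap at most $R$ and bump value at least $1/4$. With $R'=\min\{R,4\}$, there are at most $N(R',r/4)$ rivals. The choice of $r_*$ gives $\Psi(R',r/4)<\Phi\le R'$. So there are at most $1+16m\le17m$ rivals.

Let $n$ be the largest dyadic number at most $\max\{2,K/(34m)\}$. Then $n\ge K/(68m)$, so $\alpha\le68\Phi/(32R)<1$. Also $nm\le2048\lambda^2K$, so $r^2/R=\Phi/m\ge n\tau$. Thus $(r,R,n)$ is a contest.

**Counting pairs.** Take $N_*$ items with gaps at most $R/4$ and pairwise distances at least $16\lambda r$. Their centers are always at least $14\lambda r$ apart, so distinct pairs of these items give distinct pairs of clusters. Fix one pair, and condition on the contest being active.

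- Both items are padded with probability at least $1/2$.
- Given the partition, both of their clusters lie in $\mathcal C$ with probability at least $n^2/(2K^2)$.
- Given that, no other rival lies in $\mathcal C$ with probability at least $1/2$. Indeed, the expected number of other rivals in $\mathcal C$ is zero if $n=2$, and at most $17mn/K\le1/2$ otherwise.

On these events, part 3 of Lemma 2 applies with $G_0=\mu_o+\theta_o$, whatever the other heights are. The advantage is therefore at least a constant times
$$\alpha N_*^2\,\frac{n^2}{K^2}\,\lambda R=\frac{\lambda}{32}\cdot\frac{r^2}R\cdot\frac nK\cdot N_*^2\;\gtrsim\;\lambda\cdot\frac\Phi m\cdot\frac1m\cdot\frac{m^2}{\lambda^4}=\frac\Phi{\lambda^3}.\qquad∎$$

**Completing the proof.** By Lemmas 5 and 6, there is an absolute constant $c_0>0$ such that the mixed design has
$$\Gamma\ge2M-O(L^{10}\Phi+L^9K\tau)+c_0C_1L^{10}\big(\Phi-2048\lambda^2K\tau\big).$$
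By (4) and Lemma 4, its expected regret is at most $2M+O(L\Phi+K\tau)$. So for $C_1$ large enough, Lemma 1 applies with
$$\beta\lesssim L^{12}K\tau,\qquad V\lesssim L^{33}K,\qquad B\lesssim L^{16}/\tau .$$
Take $\eta$ to be a small constant times $\tau/L^{17}$. Then
$$\mathbb E[\mathrm{Reg}_T]\lesssim L^{17}\Big(\frac{\log|\mathcal F|}\tau+\tau KT\Big)\lesssim L^{17}\sqrt{KT\log|\mathcal F|}.\qquad∎$$

### A.3 Proof of Theorem 2

We use the notation of Section 4.2, with a subscript for the level when needed.

**Geometry.** Deleting $H(i,j)$ multiplies $d(i,j)$ by at most $1-\gamma$ and increases no other width. Widths start at no more than $2$. So there are $O(\kappa K^2L)$ deletions in all, and
$$\pi(q\notin A_{2\varepsilon})\lesssim\kappa K^2L\,\varepsilon .\tag{8}$$
For $\varepsilon=1$ this bound is trivial.

Both $d$ and $\rho$ satisfy the triangle inequality. Since $\mu\in A_\varepsilon$, we have $\gamma d\le\rho\le2d$. Moreover, $\rho_\varepsilon$ grows as $\varepsilon$ decreases. Define
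$$\Phi_\varepsilon=\max_l\big(\rho_\varepsilon(l,o)-g_l\big)\in[0,4],\qquad\bar\Phi=\sum_\varepsilon\varepsilon\,\Phi_\varepsilon .$$
Let $\varepsilon_*$ be the largest level with $w\in A_{\varepsilon_*}$.

**Bounding the regret.** We have $z_l-z_o\le\rho_{\varepsilon_*}(l,o)$ for every $l$. So (2) gives $\max_{l\in S}v_l-v_o\le\Phi_{\varepsilon_*}$.

Every perturbation $\xi=s-\mu$ used at level $\varepsilon$ satisfies
$$\xi_l-\xi_{l'}\le\tfrac{1+y}2\,\rho_\varepsilon(l,l').$$
Indeed, $s^0-\mu$ contributes at most $y\rho(l,l')$. The bumps are nonnegative with disjoint supports, so they contribute at most $R\,d(l,l')/(\gamma\Delta)\le\frac{1-y}2\rho(l,l')$.

The same inequality holds with $\rho_{\varepsilon'}$, where $\varepsilon'=\min\{\varepsilon,\varepsilon_*\}$. Then $g_a\le\frac{1+y}2\rho_{\varepsilon'}(a,o)$ by (2), and hence $\rho_{\varepsilon'}(a,o)\le2\Phi_{\varepsilon'}/(1-y)$. Both $w$ and $\mu$ lie in $A_{\varepsilon'}$, so
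$$v_o-v_a=g_a+z_o-z_a\le\rho_{\varepsilon'}(a,o)+d_{\varepsilon'}(a,o)\le\frac{4(\Phi_\varepsilon+\Phi_{\varepsilon_*})}{\gamma(1-y)} .$$
Integrate over $y\le1-\tau$, use the bound $3$ for larger $y$, and average over levels. This gives
$$\mathbb E\big[\max_{l\in S}v_l-v_a\big]\lesssim\kappa L(\Phi_{\varepsilon_*}+\bar\Phi)+\tau.\tag{9}$$

**Probes.** Fix a level and $k$. The function $y\mapsto\max_l(y\rho(l,k)-g_l)$ vanishes at $0$. Its derivative is almost everywhere $\rho(a,k)$, where $a$ is the choice under $s^0$. Therefore
$$2\,\mathbb E\big[\zeta\rho(a,k)\mid k\big]=\max_l\big(\rho(l,k)-g_l\big)-\rho(o,k).$$
By the triangle inequality this lies in $[0,\Phi_\varepsilon]$, and it equals $\Phi_\varepsilon$ when $k=o$.

Accounting for the probability $\varepsilon/4$ of running the probe, each $q\notin A_{2\varepsilon}$ earns between $\Phi_\varepsilon$ and $K\Phi_\varepsilon$ in expectation. Since $w\notin A_{2\varepsilon_*}$, the bound (8) shows that the probes together, before rescaling, have advantage at least
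$$\Phi_{\varepsilon_*}-O(\kappa K^3L\,\bar\Phi).\tag{10}$$
By (8), their total second moment is $O(\kappa K^4L^2)$. Their payoffs are $O(K/\tau)$.

**Contests never hurt the truth.** Fix a level $\varepsilon\ge2\tau$ and a draw $(k,y,i,j)$ for which the contest takes place. By Lemma 2,
$$\mathbb E[(Z_1-Z_2)Y]=p\;\mathbb E_{l\sim m_1/p,\ l'\sim m_2/p}\big[h(v_l)-h(v_{l'})\big].$$
Each such $l$ or $l'$ is chosen for some heights. So its base utility $s^0+\theta$ is within $R\le\gamma\Delta$ of the largest base utility in $S$.

If $w\in A_\varepsilon$, then $w-\mu$ is $1$-Lipschitz for $d$, while $s^0-\mu$ is $2$-Lipschitz. Since $d(l,i)$ and $d(l',j)$ are at most $\gamma\Delta$, we get
$$\big|(v_l-v_{l'})-\big((w_i-w_j)-(s^0_i-s^0_j)\big)\big|\le7\gamma\Delta .$$
We also know that
$$-U(j,i)-\gamma\Delta\le s^0_i-s^0_j\le U(i,j)-\Delta/2 .$$
The caps $H$ and $H'$ are disjoint, which leaves three cases.

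- If $w\in H$, then $v_l-v_{l'}\ge\Delta/2-8\gamma\Delta\ge\Delta/4$. So $h(v_l)-h(v_{l'})\ge\Delta/(4\kappa)$.
- If $w\in H'$, then $v_l-v_{l'}\le9\gamma\Delta=\Delta/(8\kappa)$. So $h(v_l)-h(v_{l'})\le\Delta/(8\kappa)$.
- Otherwise $X(w)=0$.

In every case $\mathbb EX(w)\ge0$. On the other hand, $\mathbb E_qX(q)=-Z_1\Delta/(8\kappa)$ identically. So the conditional advantage is at least $p\Delta/(8\kappa)\ge0$.

Both caps have mass at least $\varepsilon$. Hence each level contributes $O(1)$ to the second moment, and the payoffs are $O(1/\tau)$.

**Some contests are informative.** Suppose that $\Phi_\varepsilon\ge8KL\tau$, and take $k=o$. Let $G(y)=\max_l(y\rho(l,o)-g_l)$, with right derivative $\sigma(y)\in[0,4]$. The function $G$ is convex, with $G(0)=0$ and $G(1)=\Phi_\varepsilon$. So $(1-y)\sigma(y)\le\Phi_\varepsilon$.

We have $\int_0^{1-\tau}\sigma\ge\Phi_\varepsilon/2$ and $\ln(1/\tau)\le L$. Hence there is $y_*\le1-\tau$ such that $\sigma_*=\sigma(y_*)$ satisfies
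$$(1-y_*)\sigma_*\ge\Phi_\varepsilon/(2L).$$

The line of $o$ has slope $0$ and attains the maximum at $y=0$. The slope of the maximizing line then reaches $\sigma_*$ in fewer than $K$ jumps. So at some $y_0\le y_*$, two items $i,j$ both attain the maximum and satisfy $\rho(i,o)-\rho(j,o)\ge\sigma_*/K$. It follows that
$$\Delta=d(i,j)\ge\rho(i,j)/2\ge\sigma_*/(2K)>\tau .$$

Put $\delta=(1-y_*)\gamma^2/(128KL)$, and let $y\in[y_0,y_0+\delta]$. Then $1-y\ge(1-y_*)/2$, so $\sigma(y)\le4L\sigma_*$. Therefore
$$G(y)-G(y_0)\le\frac{(1-y_*)\gamma^2\sigma_*}{32K}\le\frac R4 .$$
The lines of $i$ and $j$ are nondecreasing, so both items are within $R/4$ of the largest base utility.

For at least one of the orders $(i,j)$ and $(j,i)$ the contest takes place, because $U(i,j)-\Delta/2$ and $U(j,i)-\Delta/2$ sum to zero. For that order, part 3 of Lemma 2 gives $p\ge10^{-3}$. So the contest at level $\varepsilon$ contributes advantage at least a constant times
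$$\varepsilon\cdot\frac1{K^3}\cdot\delta\cdot\frac\Delta\kappa\;\gtrsim\;\frac{\varepsilon\,\Phi_\varepsilon}{\kappa^3K^5L^2}.$$
The level $\tau$ and the levels with $\Phi_\varepsilon<8KL\tau$ contribute $O(KL\tau)$ to $\bar\Phi$. Thus the contests together, before rescaling, have advantage at least a constant times
$$\frac{\bar\Phi-O(KL\tau)}{\kappa^3K^5L^2}.\tag{11}$$

**Completing the proof.** Multiply (10) by $C_2\kappa L$ and (11) by $C_3\kappa^5K^8L^4$, choosing first $C_2$ and then $C_3$ large enough. The sum dominates (9) up to an additive $O(\kappa^2K^4L^3\tau)$. With $\Lambda=\kappa^5K^8L^5$, Lemma 1 therefore applies with
$$\beta\lesssim\Lambda\tau,\qquad V\lesssim\Lambda^2,\qquad B\lesssim\Lambda/\tau .$$
Taking $\eta$ to be a small constant times $\tau/\Lambda$ gives $\mathbb E[\mathrm{Reg}_T]\lesssim\Lambda\sqrt{T\log|\mathcal F|}$. ∎
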